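# Irrevocable online hierarchical clustering is nearly optimal in random order

Claude

*Autonomous unpublished manuscript*

## Abstract

An online hierarchical clustering algorithm is *irrevocable* if it inserts each arriving point as a new leaf and never rearranges earlier points. For general similarities, the best published guarantee for such algorithms is $1/3$ of the optimal Moseley–Wang (MW) revenue, which a random tree already earns. We determine, up to a logarithmic factor, the cost of irrevocability when points arrive in random order. Let $\kappa$ be the fraction of the total similarity that joins points to their nearest neighbors. It is at most $1/d$ for a graph of average degree $d$. We prove that the optimal competitive ratio lies between $1-O(\kappa^{1/3}\log(2/\kappa))$ and $1-\Omega(\kappa^{1/3})$. No separation assumption is needed. The algorithm inserts points greedily into a hierarchy built on an initial sample, and it transfers the guarantee of any offline algorithm to the online setting. Together with a second algorithm, it beats $1/3$ in polynomial time on all sufficiently large instances, which offline average linkage fails to do. For i.i.d. streams of unknown length, we obtain loss $O(1/\log n)$ and prove that $O(1/\log^{1+\varepsilon}n)$ is impossible.

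## 1 Introduction

A hierarchical clustering describes a dataset at all scales at once. When the data keep arriving, rebuilding the hierarchy is expensive and invalidates answers that were already reported. One would like an algorithm that is:

- *general*, with no assumption that the data split into well-separated clusters;
- *irrevocable*, so that each update adds one leaf and changes nothing else; and
- *competitive* with an algorithm that sees all of the data in advance.

Rajagopalan et al. (2019) posed the online problem for the revenue of Moseley and Wang (2017). Their irrevocable algorithm OTD earns a $\beta/3$ fraction of the optimum under a separation assumption with parameter $\beta\le1$. Their algorithm OHAC does much better in experiments, but it restructures the tree at each arrival and has no proved ratio. This leaves open whether insertions alone can produce a nearly optimal hierarchy.

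We show that they can when the arrival order is random. The answer is governed by the *nearest neighbor share*
$$\kappa=\frac{\sum_i\max_j w_{ij}}{\sum_i\sum_j w_{ij}},$$
where $w_{ij}\ge0$ is the similarity of points $i$ and $j$. The share is small whenever similarity is spread over many neighbors, whether or not the data have clusters. An unweighted graph of average degree $d$ has $\kappa\le1/d$. Similarities in $[0,1]$ with mean $\bar w$ have $\kappa\le1/((n-1)\bar w)$.

Our contributions are the following.

1. *Seeded greedy insertion* (SGI) turns any offline $\alpha$-approximation into an irrevocable algorithm with ratio $\alpha-O(\kappa^{1/3}\log(2/\kappa))$ (Theorem 1 and Corollary 1). With an exact offline solver, the ratio tends to $1$ as $\kappa\to0$.
2. For an absolute constant $c>0$, a polynomial-time irrevocable algorithm has ratio $1/3+c$ on all sufficiently large instances, with no condition on the similarities (Theorem 2).
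3. The exponent $1/3$ is optimal. Every irrevocable algorithm loses $\Omega(\kappa^{1/3})$, whatever its running time (Theorem 3).
4. For i.i.d. streams with bounded similarities, one algorithm is asymptotically optimal for every distribution without knowing the length of the stream. Its loss is $O(1/\log n)$, and this rate is nearly optimal (Theorem 4).

Section 2 gives definitions and related work. Sections 3 and 4 present the algorithms, and Section 5 the lower bounds. Full proofs are in Appendix A.

## 2 Background and related work

### 2.1 Hierarchical clustering: definition

**Definition 1.** A *hierarchy* on a set $X$ is a rooted binary tree with leaf set $X$. We write $ij|z$ if $z$ is not below the least common ancestor of $i$ and $j$.

Each triple of points satisfies exactly one of its three possible relations. The *restriction* of a hierarchy to $Y\subseteq X$ is the hierarchy on $Y$ with the same relations. The *caterpillar* of a sequence of trees merges the first two, then merges the result with the third, and so on.

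### 2.2 Hierarchical clustering: objectives

Let $|X|=n\ge3$. Similarities are symmetric and nonnegative, with $w_{ii}=0$. Write $w(Y)$ for the total similarity of the pairs in $Y$, and $w(Y,x)=\sum_{i\in Y}w_{ix}$. We assume $W:=w(X)>0$. Put $d_i=w(X,i)$ and $\mu_i=\max_jw_{ij}$. Then $\kappa=\sum_i\mu_i/(2W)$, and $1/(n-1)\le\kappa\le1$.

**Definition 2 (MW revenue).** The revenue of a hierarchy $T$ is
$$\mathrm{Rev}(T)=\sum_{\{i,j\}}w_{ij}\,\bigl|\{z: ij|z\}\bigr|.$$
Its maximum over all hierarchies is $\mathrm{OPT}$.

The revenue is complementary to the cost of Dasgupta (2016). Let $U=(n-2)W$. The caterpillar of a uniformly random ordering satisfies each relation with probability $1/3$, so
$$U/3\le\mathrm{OPT}\le U.\tag{1}$$

### 2.3 Offline hierarchical clustering algorithms

Agglomerative clustering (HAC) with average linkage is a $1/3$-approximation (Moseley and Wang, 2017), and this factor is tight (Charikar et al., 2019). Alon et al. (2020) give a randomized polynomial-time algorithm with expected revenue at least $0.585\,\mathrm{OPT}$. Vainstein et al. (2021) give an approximation scheme for dense instances. They show that every hierarchy can be compressed to a small tree at little loss, and Lemma 1 below is a version of their result.

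Extending a solution from a random sample is a classical approach to dense constraint satisfaction (Goldreich et al., 1998). The closest ancestor of SGI is the algorithm of Mathieu and Schudy (2008), developed further by Yaroslavtsev (2014). It tries all assignments of a sample and extends them greedily in random order. Its analysis follows the trial that agrees with a global optimum. We analyze greedy extension from an *arbitrary* solution fitted to the sample, for weights that need not be dense or bounded.

Bender and Krauthgamer (2026) and Bei and Wu (2026) recently showed that $O(\varepsilon^{-2})$ sampled vertices estimate the value of dense Max-Cut and Max-CSP, respectively. The $s^{-1/2}$ term in Theorem 1 is the analogous rate. The use of column norms to control sampling error goes back to Rudelson and Vershynin (2007).

### 2.4 The online hierarchical clustering problem

An adversary fixes $(X,w)$. The points then arrive in a uniformly random order $x_1,\dots,x_n$, and we write $X_t=\{x_1,\dots,x_t\}$. When $x_t$ arrives, the algorithm learns its similarities to $X_{t-1}$ and outputs a hierarchy $T_t$ on $X_t$. The algorithm knows $n$, except in §5.2.

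**Definition 3.** An algorithm is *irrevocable* if $T_{t-1}$ is the restriction of $T_t$ for every $t$. Its *ratio* on an instance is $\mathbb E\,\mathrm{Rev}(T_n)/\mathrm{OPT}$.

A random caterpillar can be maintained irrevocably, so ratio $1/3$ is always available. Our results differ from earlier online methods in two respects.

1. PERCH (Kobren et al., 2017), GRINCH (Monath et al., 2019), OHAC and DynHAC (Yu et al., 2025) restructure the tree. They aim to recover a flat clustering or to track HAC. We compete with the optimal hierarchy and never restructure.
2. OTD and the hyperplane methods of Rajagopalan et al. (2021) do not need a random order. They give constant factors under separation or for particular geometric similarities. We use the random order to reach ratios close to $1$ for general similarities.

## 3 Seeded greedy insertion (SGI)

### 3.1 The SGI algorithm

A *skeleton* is a rooted binary tree whose leaves are numbered $1,\dots,k$ from left to right. We identify each node with its set of leaves, which is an interval of $[k]$. Let $I(p,q)$ be the least common ancestor of $p$ and $q$, with $I(p,p)=\{p\}$.

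Suppose each point $i$ of a set $Y$ has a label $\sigma_i\in[k]$. The *score* of $Y$ is
$$R(Y)=\sum_{\{i,j\}\subseteq Y}w_{ij}\,\bigl|\{z\in Y:\sigma_z\notin I(\sigma_i,\sigma_j)\}\bigr|.$$

**Lemma 1.** Given a hierarchy $T$ on a set $Y$ of $s$ points and an integer $k\ge4$, one can compute in polynomial time a skeleton with $k$ leaves and labels with $R(Y)\ge\mathrm{Rev}(T)-6s\,w(Y)/k$.

Adding a new point $x$ with label $p$ increases the score by
$$g(x,p)=\sum_{i\in Y}w_{xi}\,\bigl|\{z\in Y:\sigma_z\notin I(p,\sigma_i)\}\bigr|+\sum_{\{i,j\}\subseteq Y}w_{ij}\,\mathbf 1[p\notin I(\sigma_i,\sigma_j)].\tag{2}$$

SGI takes an offline algorithm $\mathcal A$, a sample size $s$ and a skeleton size $k$.

1. Insert the first $s$ points arbitrarily, producing $T_s$.
2. Privately run $\mathcal A$ on $X_s$. Apply Lemma 1 to get a skeleton and labels for $X_s$.
3. For each $t>s$, give $x_t$ a label maximizing $g(x_t,p)$, computed with $Y=X_{t-1}$.

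For $t>s$, the root of $T_t$ has two subtrees. One is $T_s$. The other is the skeleton with each leaf $p$ replaced by the caterpillar, in arrival order, of the points of $X_t\setminus X_s$ labeled $p$. Unused leaves are omitted. Labels never change, so SGI is irrevocable. The labels of $X_s$ serve only to guide later decisions.

### 3.2 Approximation guarantee for SGI

Define the normalized revenue of $\mathcal A$ on the sample by
$$\phi=\frac{\mathbb E\,\mathrm{Rev}(\mathcal A(X_s))}{\mathbb E\,[(s-2)\,w(X_s)]}\in[0,1].$$
Greedy insertion nearly preserves this quantity for every $\mathcal A$, including HAC.

**Theorem 1.** Let $3\le s<n$, $k\ge4$ and $L=\lceil\log_2k\rceil+1$. On every instance, SGI satisfies
$$\frac{\mathbb E\,\mathrm{Rev}(T_n)}{U}\ \ge\ \phi-\frac{3s}{n}-\frac6k-400\,L^{3/2}\sqrt{\frac{\kappa n}{s}}.$$
If $\mathcal A$ is an $\alpha$-approximation in expectation, then $\phi\,U\ge\alpha\,\mathrm{OPT}$.

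*Proof sketch (full proof in Appendix A.1).* Let $R_t=R(X_t)$. Every term of the score involves three points, so the average point of $X_t$ contributes $3R_t/t$. If the next point does as well in its best position, then $R_t$ grows like $t^3$ and its normalized value is preserved. The obstacle is overfitting, since the labels were chosen to suit the old points. We control this uniformly over all skeletons and labelings. The key fact is that $g(x,\cdot)$ is a combination of indicators of intervals, so the error depends on $k$ only through $\log k$. ∎

**Corollary 1.** Given an offline $\alpha$-approximation and a bound $\bar\kappa\in[\kappa,1]$, SGI achieves ratio
$$\alpha-O\bigl(\bar\kappa^{1/3}\log(2/\bar\kappa)\bigr).$$

*Proof.* Put $\varepsilon=\bar\kappa^{1/3}\log_2(2/\bar\kappa)$. The claim is vacuous unless $\varepsilon\le1/4$. Take $s=\lceil\varepsilon n\rceil$ and $k=\lceil1/\varepsilon\rceil$. These are admissible because $\bar\kappa>1/n$. Each error term in Theorem 1 is $O(\varepsilon)$, and $U\le3\,\mathrm{OPT}$. ∎

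On graphs whose average degree tends to infinity, however slowly, the ratio is therefore $1-o(1)$ with an exact solver and at least $0.585-o(1)$ in polynomial time.

**Complexity of SGI.** Let $Y_A$ be the set of points with labels in node $A$, and let $A'$ be the sibling of $A$. Grouping the terms of (2) along the path to $p$ gives
$$g(x,p)=\sum_{A\ni p,\ A\ne\text{root}}\bigl(|Y_{A'}|\,w(Y_A,x)+w(Y_{A'})\bigr).$$
Store $|Y_A|$ and $w(Y_A)$ at each node. Given the $k$ sums $w(Y_{\{p\}},x)$, one upward and one downward pass find the best label. For dot products, these sums come from one stored vector per leaf.

**Fact 1.** After step 2, round $t$ takes time $O(t+k)$. For nonnegative dot product similarities in $\mathbb R^D$, it takes time $O(kD)$.

For similarities in $[0,1]$ with mean at least $\bar w$, take $k=O(1/\varepsilon)$ and $s=O(\log^3(1/\varepsilon)/(\bar w\varepsilon^2))$. The ratio is then $1-O(\varepsilon)$ for all $n\ge s/\varepsilon$. The exact solver runs once, by dynamic programming over subsets, in time $2^{O(s)}$ independent of $n$.

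## 4 Local insertion (LI)

Theorem 1 says nothing when $\kappa$ is large. In that case nearest neighbors carry much of the similarity, and simple local rules improve on a random tree.

### 4.1 The LI algorithm

Let $K=n^{2/3}$. LI tosses one fair coin and uses one of the following rules throughout. All keys are independent and uniform in $[0,1]$.

- **Hub rule.** Call $x_t$ a *hub* if $w(X_t,x_t)>2w(X_t)/K$. Every other point gets a key. The hierarchy is the caterpillar of the hubs in arrival order, followed by the other points in key order.
- **Follow rule.** Each point is a *leader* with probability $1/2$, independently. An earlier leader $v$ is *available* to $x_t$ if $w_{vx_t}>w(X_t,v)/K$. A non-leader with an available leader joins the group of the most similar one. Every other point starts a new group, which gets a key. Each group is a caterpillar in arrival order, and the hierarchy is the caterpillar of the groups in key order.

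Both rules are irrevocable and take time $O(t)$ in round $t$. The follow rule is a restrained form of the nearest neighbor rule Naïve$_2$ of Rajagopalan et al. (2019).

### 4.2 Approximation guarantee for all instances

**Lemma 2.** On every instance, LI satisfies
$$\mathbb E\,\mathrm{Rev}(T_n)\ge\Bigl(\frac13+\frac{\kappa}{12}-O(n^{-1/3}\log n)\Bigr)U.$$

**Theorem 2.** There are absolute constants $c>0$ and $n_0$, and a polynomial-time irrevocable algorithm, with ratio at least $1/3+c$ on every instance with $n\ge n_0$. The algorithm is not told $\kappa$.

*Proof.* Run SGI with the algorithm of Alon et al. (2020), $s=\lceil n/1000\rceil$ and $k=1000$. By Theorem 1 and (1), there is an absolute $\kappa_0\in(0,1)$ such that its ratio is at least $1/2$ when $\kappa\le\kappa_0$ and $n$ is large.

Use SGI with probability $q=\kappa_0/8$, and LI otherwise. If $\kappa\le\kappa_0$, the ratio is at least
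$$q/2+(1-q)/3-o(1)=1/3+\kappa_0/48-o(1).$$
If $\kappa>\kappa_0$, it is at least
$$(1-q)(1/3+\kappa_0/12)-o(1)\ge1/3+\kappa_0/32-o(1).\qquad∎$$

The constant $c$ obtained here is very small. Mathieu et al. (2010) use a similar random choice between two algorithms to beat $1/2$ in online correlation clustering.

## 5 Limits of irrevocable insertion

### 5.1 The exponent $1/3$ is optimal

**Theorem 3.** There are absolute constants $c'>0$ and $n_1$ with the following property. Let $n\ge n_1$ and $24/n\le\bar\kappa\le1$. Every randomized irrevocable algorithm has ratio at most $1-c'\bar\kappa^{1/3}$ on some $n$-point instance with $\kappa\le\bar\kappa$.

*Proof sketch (full proof in Appendix A.3).* The instance has three clusters $A,B,C$. About $1/\bar\kappa$ points of $B$ vote on whether $B$ should merge first with $A$ or with $C$. The vote has margin $\Delta\approx\bar\kappa^{1/3}$, so its outcome is still unclear after about $\Delta n$ arrivals. An algorithm that has guessed wrongly by then has two choices. Keeping its guess loses $\Omega(\Delta)$. Changing its guess separates the early points from their clusters, which also loses $\Omega(\Delta)$. ∎

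The same balance of costs appears in explore-then-commit strategies for bandits (Lattimore and Szepesvári, 2020). Here it constrains every algorithm.

### 5.2 Streams of unknown length

Now let $x_1,x_2,\dots$ be i.i.d. from an unknown distribution, and let $w$ be any symmetric measurable similarity function with values in $[0,1]$. Write $\mathrm{OPT}_n$ for the optimum on $X_n$.

**Theorem 4.** Consider irrevocable algorithms that are not told $n$.

(a) Given an offline $\alpha$-approximation, there is such an algorithm with
$$\mathbb E\,\mathrm{Rev}(T_n)\ge\alpha\,\mathbb E\,\mathrm{OPT}_n-O(n^3/\log n)$$
for all $n$, all distributions and all $w$.

(b) If such an algorithm satisfies $\mathbb E[\mathrm{OPT}_n-\mathrm{Rev}(T_n)]\le\delta_nn^3$ for all $n$, all distributions and all $w$, then $\sum_j\delta_{2^j}=\infty$. In particular, $\delta_n=O(1/\log^{1+\varepsilon}n)$ is impossible for every $\varepsilon>0$.

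If the mean similarity is $\bar w>0$, then $\mathbb E\,\mathrm{OPT}_n\ge\bar w\binom n3$ by (1). Part (a) with $\alpha=1$ therefore gives asymptotic optimality for every such distribution.

## 6 Conclusion

In random order, the loss from never restructuring a hierarchy is $\kappa^{1/3}$, up to a logarithmic factor. Greedy insertion from a small seed attains this bound, and $1/3$ is not the optimal ratio even for unrestricted similarities. Two questions remain open: whether the logarithm in Corollary 1 is necessary, and what the optimal constant in Theorem 2 is.

## References

- N. Alon, Y. Azar, D. Vainstein. Hierarchical clustering: a 0.585 revenue approximation. *COLT*, 2020.
- X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.
- I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.
- M. Charikar, V. Chatziafratis, R. Niazadeh. Hierarchical clustering better than average-linkage. *SODA*, 2019.
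- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- A. Kobren, N. Monath, A. Krishnamurthy, A. McCallum. A hierarchical algorithm for extreme clustering. *KDD*, 2017.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C. Mathieu, O. Sankur, W. Schudy. Online correlation clustering. *STACS*, 2010.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- N. Monath, A. Kobren, A. Krishnamurthy, M. Glass, A. McCallum. Scalable hierarchical clustering with tree grafting. *KDD*, 2019.
- B. Moseley, J. Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting k-means, and local search. *NIPS*, 2017.
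- A. Rajagopalan, A. K. Menon, Q. Cao, G. Citovsky, B. Sumengen, S. Kumar. Online hierarchical clustering approximations. arXiv:1909.09667, 2019.
- A. Rajagopalan, F. Vitale, D. Vainstein, G. Citovsky, C. Procopiuc, C. Gentile. Hierarchical clustering of data streams: scalable algorithms and approximation guarantees. *ICML*, 2021.
- M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.
- D. Vainstein, V. Chatziafratis, G. Citovsky, A. Rajagopalan, M. Mahdian, Y. Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. *AISTATS*, 2021.
- G. Yaroslavtsev. Going for speed: sublinear algorithms for dense r-CSPs. arXiv:1407.7887, 2014.
- S. Yu, L. Dhulipala, J. Łącki, N. Parotsidis. DynHAC: fully dynamic approximate hierarchical agglomerative clustering. arXiv:2501.07745, 2025.

## Appendix A: Proofs of results in main body

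### A.1 Analysis of SGI

**Proof of Lemma 1.** Adding unused leaves to a skeleton does not change the score, so it suffices to use at most $k$ leaves. If $k\ge s$, take $T$ itself. Otherwise let $b=3s/k\in(3,s)$, and call a node of $T$ *big* if it has more than $b$ leaves.

A big node is *terminal*, *unary* or *branching* according to whether it has zero, one or two big children. Terminal nodes have disjoint leaf sets of size in $(b,2b]$. There are thus fewer than $s/b$ terminal nodes, and fewer than $s/b$ branching nodes. The unary nodes form maximal downward paths, each ending just above its own terminal or branching node. So there are fewer than $2s/b$ such paths.

Walk down each path and cut it into runs, closing a run as soon as the small children of its nodes hold more than $b$ points. The points in these small children form the *bag* of the run. The leaves of each terminal node also form a bag. The bags partition $Y$, and each has at most $2b$ points. Fewer than $s/b$ bags have more than $b$ points, and each path contributes at most one other bag. Hence there are fewer than $3s/b=k$ bags.

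To build the skeleton, keep the branching nodes and turn the terminal nodes into leaves. Replace each run by one node whose children are a leaf for its bag and the image of the next big node. Label each point by its bag.

Let $v$ be the least common ancestor of $i$ and $j$ in $T$. If $v$ is small or terminal, then $i$ and $j$ share a bag, so at most $2b$ points have labels in $I(\sigma_i,\sigma_j)$. Otherwise the image of $v$ is a common ancestor of $\sigma_i$ and $\sigma_j$, and it holds at most $2b$ more points than $v$. Each pair therefore loses at most $2b\,w_{ij}=6s\,w_{ij}/k$. ∎

Below, all variables $\xi$ are independent uniform signs. We use two standard inequalities.

- *Vector contraction* (Maurer, 2016). If $\Phi:\mathbb R^N\to\mathbb R$ is $\lambda$-Lipschitz in the Euclidean norm and $y_j(\theta)\in\mathbb R^N$, then
$$\mathbb E\sup_\theta\sum_j\xi_j\Phi(y_j(\theta))\le\sqrt2\,\lambda\,\mathbb E\sup_\theta\sum_j\sum_{J=1}^N\xi_{jJ}\,y_j(\theta)_J.$$
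- *The maximal inequality.* For $M$ vectors $y$ of norm at most $\rho$, we have $\mathbb E\max_y\langle\xi,y\rangle\le\rho\sqrt{2\ln M}$.

Let $\mathcal I$ be the convex hull of the indicator functions of the intervals of $[k]$, including the empty interval.

**Lemma 3.** For every real matrix $(b_{ji})$,
$$\mathbb E\sup_{(r_i):\,r_i\in\mathcal I}\ \sum_j\xi_j\max_{p\in[k]}\sum_ib_{ji}\,r_i(p)\ \le\ 4L^{3/2}\sum_i\Bigl(\sum_jb_{ji}^2\Bigr)^{1/2}.$$

*Proof.* Consider the dyadic blocks $J$ of $[2^{L-1}]\supseteq[k]$. Each $p$ lies in exactly $L$ blocks. Each interval $I$ is a disjoint union of at most $2L$ blocks. Let $\psi(I)$ be the 0/1 vector that marks them. Every $r\in\mathcal I$ then has the form $r(p)=\sum_{J\ni p}\psi_J$ for some $\psi$ in the convex hull of the vectors $\psi(I)$.

The function $\Phi(y)=\max_{p\in[k]}\sum_{J\ni p}y_J$ is $\sqrt L$-Lipschitz. If $\psi^i$ represents $r_i$, the maximum in the statement is $\Phi(\sum_ib_{ji}\psi^i)$. After vector contraction the expression is linear, so the supremum splits over $i$. The left side is therefore at most
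$$\sqrt{2L}\,\sum_i\mathbb E\max_I\sum_{j,J}\xi_{jJ}\,b_{ji}\,\psi(I)_J.$$
For fixed $i$ and $I$, the coefficient vector has squared norm at most $2L\sum_jb_{ji}^2$. There are at most $k^2\le e^{2L}$ intervals. The maximal inequality gives the factor $\sqrt{2L}\cdot\sqrt{2L}\cdot\sqrt{4L}=4L^{3/2}$. ∎

**Lemma 4.** Let $R_t=R(X_t)$ under the labels of SGI. For $s\le t<n$ and $u=\min(t,n-t)$,
$$\mathbb ER_{t+1}\ge\Bigl(1+\frac3t\Bigr)\mathbb ER_t-64L^{3/2}\,\frac{t^2W}{n}\sqrt{\frac{\kappa}{u(n-1)}}.$$

*Proof.* Put $Y=X_t$. Define $g(x,p)$ by (2) for every $x\in X$, including $x\in Y$, and let $f(x)=\max_pg(x,p)$. Then $R_{t+1}-R_t=f(x_{t+1})$. In $\sum_{a\in Y}g(a,\sigma_a)$, the first term of (2) contributes $2R_t$ and the second contributes $R_t$. Hence $\sum_{a\in Y}f(a)\ge3R_t$.

Draw $a_1,\dots,a_u$ from $Y$ and $v_1,\dots,v_u$ from $X\setminus Y$, uniformly without replacement and using fresh randomness. Given the history up to time $t$, each $v_j$ is distributed as $x_{t+1}$. Therefore
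$$\frac3t\,\mathbb ER_t-\mathbb E[R_{t+1}-R_t]\le\frac1u\,\mathbb E\sum_{j=1}^u\bigl(f(a_j)-f(v_j)\bigr).\tag{3}$$

*Step 1: a class containing $f$.* Let $Z=Y\cup\{v_1,\dots,v_u\}$. Let $\mathcal F_Z$ consist of the functions
$$x\mapsto\max_{p\in[k]}\Bigl(\sum_{i\in Z}t\,w_{xi}\,r_i(p)-w(Z)\,r_0(p)\Bigr),\qquad r_0,r_i\in\mathcal I.$$
This class depends only on $Z$. We claim that it contains $f-w(Y)$. For $i\in Y$,
$$\bigl|\{z\in Y:\sigma_z\notin I(p,\sigma_i)\}\bigr|=\sum_{A\ni\sigma_i,\ A\neq\text{root}}|Y_{A'}|\,\mathbf 1[p\in A].$$
The coefficients sum to at most $t$, so this equals $t\,r_i(p)$ for some $r_i\in\mathcal I$. Set $r_i=0$ for $i\in Z\setminus Y$. The second term of (2) is
$$w(Y)-\sum_{\{i,j\}\subseteq Y}w_{ij}\,\mathbf 1[p\in I(\sigma_i,\sigma_j)].$$
Since $w(Y)\le w(Z)$, it equals $w(Y)-w(Z)r_0(p)$ for some $r_0\in\mathcal I$. This proves the claim.

*Step 2: symmetrization.* The constant $w(Y)$ cancels in (3), so we may bound the sum there by its supremum over $\mathcal F_Z$. The set $Z$ is a uniform $(t+u)$-subset of $X$. Given $Z$, the tuple $(a_1,\dots,a_u,v_1,\dots,v_u)$ is a uniform tuple of distinct elements of $Z$. Its law is unchanged by swapping $a_j$ with $v_j$. The right side of (3) is thus at most
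$$\frac1u\,\mathbb E\sup_{F\in\mathcal F_Z}\sum_j\xi_j\bigl(F(a_j)-F(v_j)\bigr)\le\frac2u\,\mathbb E\sup_{F\in\mathcal F_Z}\sum_j\xi_jF(a_j).$$
By Lemma 3, this is at most
$$\frac{8L^{3/2}}{u}\ \mathbb E\Bigl[t\sum_{i\in Z}\Bigl(\sum_jw_{a_ji}^2\Bigr)^{1/2}+\sqrt u\,w(Z)\Bigr].\tag{4}$$

*Step 3: the column norms.* A point $i$ lies in $Z$ with probability at most $2t/n$. Given this, by symmetry, each other point is among the $a_j$ with probability at most $u/(n-1)$. By Cauchy–Schwarz,
$$\sum_i\Bigl(\sum_xw_{xi}^2\Bigr)^{1/2}\le\sum_i\sqrt{\mu_id_i}\le2W\sqrt\kappa.$$
Jensen's inequality now bounds the expectation of the first term in the bracket by
$$\frac{4t^2W}{n}\sqrt{\frac{u\kappa}{n-1}}.$$
The second term has the same bound, because $\mathbb E\,w(Z)\le4t^2W/n^2$ and $1/n\le\sqrt{\kappa/(n-1)}$. Substituting into (4) proves the lemma. ∎

**Proof of Theorem 1.** Let $P_t=t(t+1)(t+2)$ and $Q_t=t(t-1)(t-2)$. Then $P_{t+1}=(1+3/t)P_t\ge t^3$. Divide Lemma 4 by $P_{t+1}$ and sum over $t$, using
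$$\sum_{t=s}^{n-1}\frac1{t\sqrt{\min(t,n-t)}}\le\sum_{t\ge s}t^{-3/2}+\frac2n\sum_{u\le n/2}u^{-1/2}\le\frac6{\sqrt s}.$$
This gives
$$\frac{\mathbb ER_n}{P_n}\ge\frac{\mathbb ER_s}{P_s}-384L^{3/2}\,\frac Wn\sqrt{\frac{\kappa}{s(n-1)}}.$$
Multiply by $Q_n$. Since $Q_n\le P_n$ and $R_n\ge0$,
$$\mathbb ER_n\ge\frac{Q_n}{P_s}\,\mathbb ER_s-384L^{3/2}\,U\sqrt{\kappa n/s}.\tag{5}$$

We have $\mathbb E\,w(X_s)=Us(s-1)/Q_n$. By Lemma 1 and the bound $Q_s/P_s\ge1-6/s$,
$$\frac{Q_n}{P_s}\,\mathbb ER_s\ge U\,\frac{\phi Q_s-6s^2(s-1)/k}{P_s}\ge U\Bigl(\phi-\frac6s-\frac6k\Bigr).\tag{6}$$

The score $R_n$ is a sum of terms $w_{ij}$, each indexed by a pair $\{i,j\}$ and a third point $z$. If none of these three points is in $X_s$, the term is also earned by $T_n$. All possible terms together weigh $U$, and each meets $X_s$ with probability at most $3s/n$. So
$$\mathbb E\,\mathrm{Rev}(T_n)\ge\mathbb ER_n-3sU/n.$$
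Combining this with (5), (6) and $1/s\le\sqrt{\kappa n/s}$ proves the first claim.

The restriction of an optimal hierarchy to $X_s$ has expected revenue $\mathrm{OPT}\cdot Q_s/Q_n$. The denominator of $\phi$ is $UQ_s/Q_n$. This proves the second claim. ∎

### A.2 Analysis of LI

**Proof of Lemma 2.** Call $i$ *heavy* if $d_i>4W/K$, and let $M_1$ be the sum of $d_i$ over the heavy points. Fix a nearest neighbor $\nu(i)\ne i$ of each $i$. Let $M_2$ be the sum of $\mu_i$ over the points with $\mu_i>d_{\nu(i)}/K$.

The points whose nearest neighbor is heavy contribute at most $M_1$ to $\sum_i\mu_i$. Any other point not counted in $M_2$ has $\mu_i\le4W/K^2$. Thus
$$M_1+M_2\ge2\kappa W-4Wn^{-1/3}.\tag{7}$$

*Hub rule.* At most $K$ points of $X_t$ have similarity to $X_t$ above $2w(X_t)/K$. Given $X_t$, the point $x_t$ is uniform in $X_t$. The set $H$ of hubs therefore has $\mathbb E|H|\le\sum_tK/t=O(K\log n)$.

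Reversing the arrival order shows that, with probability at least $1/2$, at least half of $d_i$ goes to points arriving before $i$. A heavy point is then a hub. Hence $\mathbb E\sum_{i\in H}d_i\ge M_1/2$.

Fix the arrival order. For a non-hub $z\notin\{i,j\}$, the relation $ij|z$ has probability $1/3$, $1/2$ or $1$ when zero, one or two of $i,j$ are hubs. The conditional expected revenue is thus at least
$$(n-2-|H|)\Bigl(\frac W3+\frac16\sum_{i\in H}d_i\Bigr).$$
The second factor is at most $W$, so
$$\mathbb E\,\mathrm{Rev}(T_n)\ge U/3+(n-2)M_1/12-O(WK\log n).\tag{8}$$

*Follow rule.* Fix a point $v$, and let $\chi_t$ indicate that $v\in X_t$ and $w_{vx_t}>w(X_t,v)/K$. Reveal the order backwards. The points $x_{t+1},\dots,x_n$ determine $X_t$ and $\chi_{t+1},\dots,\chi_n$. Given them, $\chi_t=1$ with probability at most $K/t$. Hence
$$\mathbb E\exp\Bigl(\sum_t\chi_t\Bigr)\le\prod_t\Bigl(1+\frac{2K}t\Bigr)\le e^{2K(1+\ln n)}.$$
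The point $v$ has at most $\sum_t\chi_t$ followers. Summing the last display over $v$ and applying Jensen's inequality shows that the largest group size $G$ has $\mathbb EG=O(K\log n)$.

Let $W'$ be the total similarity inside groups. Given the groups, a pair inside one group has at least $n-G$ points outside its least common ancestor. Any other pair has at least $(n-2G)/3$ in expectation. The conditional expected revenue is therefore at least $(n-2G)(W+2W')/3$.

Consider a point $i$ counted in $M_2$. With probability $1/8$, it is a non-leader and $\nu(i)$ is an earlier leader. Then $\nu(i)$ is available to $i$, so $i$ joins a leader at similarity $\mu_i$. Different followers give different pairs, so $\mathbb EW'\ge M_2/8$. Hence
$$\mathbb E\,\mathrm{Rev}(T_n)\ge U/3+(n-2)M_2/12-O(WK\log n).\tag{9}$$
Averaging (8) and (9) and applying (7) proves the lemma. ∎

### A.3 The lower bound

**The instances.** Partition $X$ into classes $A,B,C$ with sizes in $[n/4,n/2]$. Choose a set $V\subseteq B$ of $m\ge1$ *voters*, and put $\beta=|B|/m$. Each voter has a sign. Let $m_+$ and $m_-$ count the two signs, and let $\gamma=(m_+-m_-)/m$. The similarity is $w=w^0+w^1/64$, where:

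- $w^0_{xy}=1+\beta\mathbf 1[x\in V]+\beta\mathbf 1[y\in V]$ for distinct $x,y$ in the same class;
- $w^1=\beta$ between each positive voter and each point of $A$, and between each negative voter and each point of $C$;
- all other entries are zero.

Fix a hierarchy $T$ on $X$. For $Y\subseteq X$, draw $a,b,c$ independently and uniformly from $A\cap Y$, $B\cap Y$ and $C\cap Y$. Define
$$p_+(Y)=\Pr[ab|c],\qquad p_-(Y)=\Pr[bc|a].$$
Both are zero if $Y$ misses a class. They depend only on the restriction of $T$ to $Y$, and their sum is at most $1$.

**Lemma 5.** Let $\rho=(\mathrm{OPT}-\mathrm{Rev}(T))/n^3$.

(a) If $\gamma$ has sign $\omega$, then $|\gamma|\,(1-p_\omega(X))\le4096\,\rho$.

(b) If $Y$ contains at least $r>0$ points of each class, then $|p_\pm(Y)-p_\pm(X)|\le64\,n\rho/r$.

*Proof.* Draw one *reference point* uniformly from each class, independently. The *branch* of a reference point is the largest subtree that contains it and neither of the other two. The three branches are disjoint. Call $x$ *attached* if it lies in the branch of the reference point of its own class. Attached points have two properties:

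- if $x,x'$ are attached points of one class and $y$ is an attached point of another, then $xx'|y$;
- three attached points from different classes satisfy the same relation as the reference points.

Let $e(x)$ be the probability that $x$ is not attached, and put
$$\mathcal E=\sum_{x\in X}e(x)+\beta\sum_{v\in V}e(v).$$

Let $T^+=((A,B),C)$ and $T^-=(A,(B,C))$, where each class is a caterpillar and the voters come first in $B$. Write $\mathrm{Rev}^0$ and $\mathrm{Rev}^1$ for the revenues under $w^0$ and $w^1$.

*The $w^0$ part.* Both $T^+$ and $T^-$ earn the largest $w^0$-weight in every triple. Let $N(x)$ count the pairs $(x',y)$, with $x'\ne x$ in the class of $x$ and $y$ in another class, for which $xx'|y$ fails in $T$. If $x$ is not attached, then its own reference point and one of the other two form such a pair. So $e(x)\le16N(x)/n^2$. Each failed triple loses $w^0_{xx'}$, and hence
$$\mathrm{Rev}^0(T^\pm)-\mathrm{Rev}^0(T)\ge\sum_x\Bigl(\frac12+\beta\mathbf 1[x\in V]\Bigr)N(x)\ge\frac{n^2\mathcal E}{32}.\tag{10}$$

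*The $w^1$ part.* We have $\mathrm{Rev}^1(T^\pm)=\beta|A||C|\,m_\pm$. Take a positive voter $v$, a point $a\in A$ and a third point $y$. The two properties of attached points give
$$\mathbf 1[va|y]\le\mathbf 1[y\in C]\,p_+(X)+e(v)+e(a)+e(y).$$
The symmetric bound holds for negative voters. Multiply these bounds by $\beta$ and sum them. Since $\beta m\le n/2$, the error terms total at most
$$\beta n^2\sum_{v\in V}e(v)+2\beta mn\sum_xe(x)\le n^2\mathcal E.$$
Therefore
$$\mathrm{Rev}^1(T)\le\beta|A||C|\bigl(m_+p_+(X)+m_-p_-(X)\bigr)+n^2\mathcal E.\tag{11}$$

Compare $T$ with $T^\omega$, choosing $\omega$ arbitrarily if $\gamma=0$. Use (10), (11), $p_{-\omega}\le1-p_\omega$ and $\beta m|A||C|\ge n^3/64$. The result is
$$\rho\,n^3\ge\frac{n^2\mathcal E}{64}+\frac{n^3}{4096}\,|\gamma|\,(1-p_\omega(X)).$$
This proves (a) and shows that $\mathcal E\le64n\rho$.

Finally, draw the triple $a,b,c$ from $Y$ independently of the reference points. All three are attached except with probability at most $\mathcal E/r$. This proves (b). ∎

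We use Lemma 5 with two *worlds*, $+$ and $-$. In world $\omega$, the signs are independent with mean $\omega\Delta$. Suppose the algorithm's observations up to time $t$ have total variation distance at most $1/2$ between the worlds. Then
$$\mathbb E_+[1-p_+(X_t)]+\mathbb E_-[1-p_-(X_t)]\ge1-\mathbb E_+p_+(X_t)+\mathbb E_-p_+(X_t)\ge\tfrac12.$$
So in one world $\omega$,
$$\mathbb E_\omega[1-p_\omega(X_t)]\ge\tfrac14.\tag{12}$$
By irrevocability, $p_\omega(X_t)$ has the same value in $T_t$ and in every later hierarchy.

**Proof of Theorem 3.** Take classes whose sizes differ by at most one. Let $m=\max(m_0,\lceil6/\bar\kappa\rceil)$ for a large absolute constant $m_0$. For large $n$ we have $m\le|B|$ and $n^2/8\le W\le n^2$. Every similarity is at most $3\beta\le3n/(2m)$, so $\kappa\le6/m\le\bar\kappa$ for all choices of signs.

Let $\Delta=m^{-1/3}$ and $t=\lfloor\Delta n/6\rfloor$. Tell the algorithm the whole instance except for the signs. By time $t$ it can learn only the signs of the voters in $X_t$, whose expected number is $mt/n$. The Kullback–Leibler divergence between the worlds is thus at most
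$$\frac{mt}{n}\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{m\Delta}{6}\cdot3\Delta^2=\frac12.$$
By Pinsker's inequality the total variation distance is at most $1/2$. So (12) holds in some world $\omega$.

In that world, consider the event that $\omega\gamma\ge\Delta/2$ and that $X_t$ contains at least $t/4$ points of each class. Both $m\Delta^2$ and $t$ grow with $m$. For large $m_0$, Hoeffding's inequalities give the event probability at least $7/8$, and also $t/4\ge\Delta n/30$. On this event, Lemma 5 applied to $T_n$ gives
$$1-p_\omega(X_t)\le\frac{8192\rho}{\Delta}+\frac{1920\rho}{\Delta}\le\frac{2^{14}\rho}{\Delta}.$$
Together with (12), this yields $\mathbb E_\omega\rho\ge2^{-17}\Delta$. Some fixed choice of signs has at least this expected loss. The theorem follows because $\mathrm{OPT}\le n^3$ and $\Delta=\Omega(\bar\kappa^{1/3})$. ∎

### A.4 Streams of unknown length

**Proof of Theorem 4(a).** Draw $\theta$ uniformly from $[0,1)$. For $j\ge1$, put $z_j=\exp(2^{j+\theta})$ and $s_j=\lceil z_j\rceil$. Insert the first $s_1$ points arbitrarily. After round $s_j$, restart SGI at step 2 with $s=s_j$ and $k=\lceil2\ln s_j\rceil$, using the current hierarchy as $T_s$. This algorithm is irrevocable.

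We may assume $n$ is large. Let $s$ be the last restart time before $n$. Since $s_{j+1}\le s_j^2$, we have $s\ge\sqrt n$. A change of variables gives
$$\mathbb Es\le1+\mathbb E\sum_jz_j\mathbf 1[z_j<n]=1+\int_{e^2}^n\frac{dz}{\ln2\,\ln z}=O(n/\log n).$$

Condition on $\theta$ and on the unordered sample $X_n$. The arrival order is then uniform, so Theorem 1 applies unless $W=0$, when there is nothing to prove. Similarities are at most $1$, so $U\le n^3$ and
$$U\sqrt{\kappa n}\le n\sqrt{nW\textstyle\sum_i\mu_i/2}\le n^3.$$
The expected loss relative to $\alpha\,\mathrm{OPT}_n$ is therefore at most
$$n^3\,\mathbb E\Bigl[\frac{3s}n+\frac6k+\frac{400L^{3/2}}{\sqrt s}\Bigr]=O(n^3/\log n).\qquad∎$$

**Proof of Theorem 4(b).** Let each point fall in $A$, $B$ or $C$ with equal probability. Make every point of $B$ a voter, so that $\beta=1$, and draw the signs as in world $\omega$. This is an i.i.d. stream whose similarities, after division by $3$, lie in $[0,1]$. If $\rho_n$ is the quantity of Lemma 5 for $T_n$, then $\mathbb E\rho_n\le3\delta_n$.

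Let $\eta_j$ be the probability that some class of $X_{2^j}$ has size outside $[2^j/4,\,2^j/2]$. By Hoeffding's inequality, $\sum_j\eta_j<\infty$. Apply Lemma 5(b) with $n=2^{j+1}$, $Y=X_{2^j}$ and $r=n/8$. In both worlds and for every $\Delta$,
$$\mathbb E\bigl|p_\pm(X_{2^{j+1}})-p_\pm(X_{2^j})\bigr|\le1536\,\delta_{2^{j+1}}+\eta_j+\eta_{j+1}.$$

Suppose $\sum_j\delta_{2^j}<\infty$. Fix $j_0$ so that the right sides for $j\ge j_0$ sum to at most $1/8$. Then fix $\Delta>0$ so small that the first $2^{j_0}$ points have total variation distance at most $1/2$ between the worlds. By (12), some world $\omega$ satisfies
$$\mathbb E_\omega[1-p_\omega(X_{2^j})]\ge1/8\qquad\text{for all }j\ge j_0.$$

In that world, with probability tending to $1$, the class sizes are in range and $\omega\gamma\ge\Delta/2$. Lemma 5(a) gives $\liminf_j\mathbb E_\omega\rho_{2^j}\ge2^{-16}\Delta>0$. This contradicts $\delta_{2^j}\to0$. ∎
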